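# Efficient Inference for Gaussian Regression with an Estimated Column Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structured regression can replace sparsity of the coefficient vector by sparsity in the eigenbasis of a matrix that describes the variables. This paper studies inference on individual coefficients when that matrix must be estimated. We consider Gaussian regression with $n$ observations and an unknown, well-conditioned design covariance. The coefficient vector lies in the span of $s$ eigenvectors of this covariance. An auxiliary sample of covariates is available, and its size $N$ exceeds $n$ and the dimension $p$ by at least logarithmic factors. We construct confidence intervals with uniform asymptotic coverage, without eigengap, incoherence or minimum-signal conditions. Whenever an explicit remainder is negligible, their length is optimal, including the constant. For fixed $s$ and a regular spectrum and coordinate, this holds for $p^2/n\ll N\ll np^2$, up to logarithms. The optimal length is then of order $(nN)^{-1/4}$, which is shorter than $n^{-1/2}$.

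## 1. Introduction

We study tests and confidence intervals for one coefficient $\beta_j$ in a linear model with $p$ correlated predictors and $n$ observations. When the signal is spread over all predictors, a typical coefficient has size $p^{-1/2}$. If $p\gg n$, an interval of the usual length $n^{-1/2}$ says almost nothing about it. Useful inference must then draw on the structure among the variables.

Microbiome data, in which many related taxa are associated with an outcome, led Wang, Shojaie, Randolph, Knight and Ma (2023) to this problem. Their generalized matrix decomposition inference (GMDI) uses a row structure $H$ and a column structure $Q$. It assumes that $\beta$ is approximately sparse in the eigenbasis of $Q$. In their matrix-normal simulations, $Q$ is the precision matrix of the predictors.

That paper leaves three difficulties. It suggests obtaining $Q$ from other studies of the same variables, but leaves a partially informative $Q$ to future work. Its theory requires fixed component weights, although the weights are chosen from the data in practice. Finally, its test may be conservative, and the authors note that it is not optimal.

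The first difficulty is severe because eigenvectors are unstable. If neighbouring eigenvalues are $1/p$ apart, an auxiliary sample needs order $p^2$ observations to tell their eigenvectors apart. It is therefore unclear whether a smaller sample can support valid inference, and how much precision it can add.

### 1.1. Our Contributions

We answer both questions for Gaussian designs with a known row structure, when $Q$ is the unknown precision matrix. Our estimator has data-driven weights, and its interval has uniform asymptotic coverage (Theorem 3.2). Under an explicit condition, no valid interval is asymptotically shorter, even if the eigenvalues, the noise level and the coordinates of $\beta$ in the eigenbasis are known (Theorem 3.3). In the regular case with fixed $s$, the optimal variance is
$$
\frac{\pi\sigma}{\sqrt{nN}}\sum_k\rho_k\lambda_k^{1/2}|\theta_k|
$$
(Corollary 3.4). Here $\lambda_k$ and $\theta_k$ are the eigenvalues and coefficients of the relevant components, and $\rho_k$ is the spectral density of variable $j$ at $\lambda_k$.

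In a known basis, the problem is inference on a linear functional of a sparse vector (Cai and Guo, 2017; Xie and Huang, 2026). Work on dense coefficients gives root-$n$ or slower rates (Bradic, Fan and Zhu, 2022; Li and Sur, 2023; Lu, 2026). Our model is the relevant-components model of Helland (1990). Cook, Helland and Su (2013) obtained its efficient variance for fixed $p$, and Basa et al. (2024) studied the distribution of one-component partial least squares in high dimensions. Koltchinskii, Löffler and Nickl (2020) gave efficient inference for functionals of an eigenvector with a spectral gap. We know of no earlier result giving uniformly valid and efficient inference when the sparsity basis cannot be resolved.

Several tools are borrowed. The contour correction in (3) belongs to Girko's G-estimation, as developed by Mestre (2008). Lemma S.1 is an elementary local law of the kind studied by Knowles and Yin (2017). Thresholding inside a linear functional follows Collier, Comminges and Tsybakov (2017), and Wahl (2021) also uses rotations to obtain lower bounds.

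### 1.2. Organization and Notation

Section 2 introduces the model and the estimator. Section 3 gives the inferential results, and Section 4 discusses limitations. The supplement contains the proofs.

Let $L=\log N$. Limits are taken as $N\to\infty$ along arbitrary sequences of models and coordinates $j$, so that the conclusions are uniform. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the constant $K$ below. We write $\|\cdot\|$ for the Euclidean or operator norm, $\Phi$ for the standard normal distribution function, and $z_t=\Phi^{-1}(t)$. The divided difference of $f$ is $f[x,x']$, with $f[x,x]=f'(x)$.

## 2. The Filtered Regression

Suppose that, after whitening by the known row structure,
$$
y=X\beta+\epsilon,\qquad \epsilon\sim N_n(0,\sigma^2I). \tag{1}
$$
The rows of $X\in\mathbb R^{n\times p}$ and of the auxiliary matrix $Z\in\mathbb R^{N\times p}$ are independent $N_p(0,\Sigma)$ vectors, independent of $\epsilon$. Write $\Sigma=Q^{-1}=D\Lambda D^\top$, with $D$ orthogonal and $\Lambda=\operatorname{diag}(\lambda_i)$, and put $\theta=D^\top\beta$. We assume the following.

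**(A1)** For a fixed $K\ge1$, $\sigma$ and all $\lambda_i$ lie in $[1/K,K]$, and $\|\beta\|\le K$. Also, $L^6\le n\le N/L^4$.

**(A2)** The set $\mathcal S=\{k:\theta_k\ne0\}$ has at most $s$ elements, where $s\ge1$.

**(A3)** For some $\eta\le1/L$, no closed interval of length $\eta$ contains more than $N\eta^2/L^9$ eigenvalues, counted with multiplicity.

The user supplies $K$, $s$ and $\eta$. If $N\ge pL^{11}$, then $\eta=L^{9/2}\sqrt{p/N}$ satisfies (A3) for every spectrum.

Fix $j$ and let $a_i=D_{ji}$, so that $\beta_j=a^\top\theta$. Our benchmark variance is
$$
\mathcal V_j=\sum_{i=1}^p\frac{a_i^2}{n\lambda_i/\sigma^2+1/v_i},
\qquad
v_i=\frac1N\sum_{k\in\mathcal S}\frac{\lambda_i\lambda_k\theta_k^2}{(\lambda_i-\lambda_k)^2}\in[0,\infty]. \tag{2}
$$
This is the fixed-dimensional envelope variance of Cook, Helland and Su (2013), written with two sample sizes. To first order, $v_i$ is the variance of the signal that leaks into the $i$-th estimated eigenvector.

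Set aside two blocks $(X_0,y_0)$ and $(X_1,y_1)$ of size $n_0=\lfloor n/L\rfloor$. Also set aside two auxiliary blocks $Z_0$ and $Z_1$ of size $N_0=\lfloor N/L\rfloor$. In the construction and its analysis, $X,y,Z,n,N$ refer to the remaining data. This changes (2) by a factor $1+O(1/L)$, which our remainders absorb.

We estimate smooth functions of $\Sigma$ in place of its eigenvectors. Let
$$
S=Z^\top Z/N,\quad G(z)=(S-z)^{-1},\quad \kappa(z)=1-N^{-1}\operatorname{tr}\{SG(z)\},\quad \omega(z)=z/\kappa(z).
$$
Put $\mathcal I=[1/(4K),4K]$. Let $\Gamma$ be the positively oriented boundary of the rectangle $\mathcal I\times[-\eta,\eta]\subset\mathbb C$. For an entire function $f$ that is real on $\mathbb R$, define the real symmetric matrix
$$
\widehat f=-\frac1{2\pi\mathrm i}\oint_\Gamma f(\omega(z))\,\kappa(z)\,\omega'(z)\,G(z)\,dz. \tag{3}
$$
It has the eigenvectors of $S$, and its eigenvalues are one-dimensional integrals.

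Take the grid $x_m=1/(4K)+m\eta$ in $\mathcal I$. Let $I_m$ be the set of real numbers whose nearest grid point is $x_m$. Let $\varphi_m$ be the indicator of $I_m$ convolved with the $N(0,\eta^2)$ density. These functions are entire and sum to one.

**Estimation procedure.**

**(B1)** Let $S_0=Z_0^\top Z_0/N_0$ and $\widehat\gamma=X_0^\top y_0/n_0$. Obtain $\widetilde\gamma$ by hard thresholding $\widehat\gamma$ at level $L^{3/2}/\sqrt n$ in the eigenbasis of $S_0$. Put $\widetilde\beta=S_0^{-1}\widetilde\gamma$ and $\widehat\tau^2=\|y_1-X_1\widetilde\beta\|^2/n_0$.

**(B2)** Compute the importance scores
$$
\widehat V_m=\frac{nx_m}{N\widehat\tau^2}\,\|(S_0-x_m-\mathrm i\eta)^{-1}\widehat\gamma\|^2,
$$
and replace those below $L^{-2}$ by zero. Put $w_m=\widehat V_m/(1+\widehat V_m)$.

**(B3)** With $\widehat\Omega=(N_0-p-1)(Z_1^\top Z_1)^{-1}$, compute
$$
\check\beta=\widetilde\beta+\widehat\Omega X^\top(y-X\widetilde\beta)/n,
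\qquad T_m=(\widehat\varphi_m\check\beta)_j .
$$

**(B4)** Let $\widehat\nu_j(t)$ be the largest squared norm of the projection of $e_j$ on the eigenvectors of $S$ whose eigenvalues lie in an interval of length $t$. Put
$$
\widehat\beta_j=\sum_m\{w_m+(1-w_m)\mathbb 1(|T_m|>t_m)\}T_m,
\qquad t_m=L^2\sqrt{\widehat\nu_j(\eta)(1+\widehat V_m)/n}.
$$

The weights balance the noise in the two samples. The indicator retains components that are too weak to receive full weight but contribute appreciably to $\beta_j$.

## 3. The Filtered Inference

### 3.1. The Inference Procedure

Let $E=D^\top SD-\Lambda$. The first result shows that (3) obeys first-order perturbation theory entrywise. It applies even when $\eta$ is far smaller than $\|S-\Sigma\|$.

**Proposition 3.1.** *Under (A1) and (A3), with probability tending to one, $\widehat 1=I$ and, simultaneously for all $f,i,k$,*
$$
\left|(D^\top\widehat fD)_{ik}-f(\lambda_i)\mathbb 1(i=k)-f[\lambda_i,\lambda_k]E_{ik}\right|
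\lesssim\frac1{L^3\sqrt N}\oint_\Gamma\frac{|f(\omega(z))|\,|dz|}{|\lambda_i-z||\lambda_k-z|}.
$$

Let $\mu_j$ be the probability measure with mass $a_i^2$ at $\lambda_i$. Let $\nu_j(t)$ be the largest mass that it gives to a closed interval of length $t$. Define
$$
h=\max\Big\{\eta,\sqrt{\frac n{sN}}\Big\},
\qquad
r_j=\sqrt{\frac{s\,\nu_j(h)}{nL}}+sL^3\sqrt{\frac{\nu_j(\eta)}n}.
$$
Obtain $\widehat r_j$ by replacing $\nu_j$ with $\widehat\nu_j$, and put
$$
\widehat{\mathcal V}_j=\Big\{\frac{\widehat\tau^2}n\sum_m\frac{w_m}{x_m}(\widehat\varphi_m)_{jj}\Big\}_+,
\qquad \Psi_j=L^{1/4}\widehat r_j .
$$

**Theorem 3.2.** *Under (A1)–(A3), there are random variables $\mathcal Z_j\xrightarrow{d}N(0,1)$ such that*
$$
\widehat\beta_j-\beta_j=\mathcal V_j^{1/2}\mathcal Z_j+O_P(r_j),
\qquad
\widehat{\mathcal V}_j^{1/2}=\mathcal V_j^{1/2}+O_P(r_j),
$$
*and $\widehat r_j\asymp r_j$ with probability tending to one. For fixed $\alpha\in(0,1)$, the interval*
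$$
\widehat\beta_j\pm\big(z_{1-\alpha/2}\widehat{\mathcal V}_j^{1/2}+\Psi_j\big) \tag{4}
$$
*has asymptotic coverage at least $1-\alpha$. If, in addition,*
$$
L^{1/4}r_j=o(\mathcal V_j^{1/2}), \tag{5}
$$
*then $(\widehat\beta_j-\beta_j)/\widehat{\mathcal V}_j^{1/2}\xrightarrow{d}N(0,1)$, and the length of (4) is $\{2z_{1-\alpha/2}+o_P(1)\}\mathcal V_j^{1/2}$.*

Inverting (4) gives a test of $\beta_j=0$ of the same form as the GMDI test. Under (5), it is asymptotically exact. The next result shows that its precision cannot be improved.

**Theorem 3.3.** *Assume (A1), (A2) and $s\,\nu_j(L/\sqrt N)/n=o(\mathcal V_j)$. The last condition follows from (A3) and (5).*

*(i) Let $C_j$ be any interval with asymptotic coverage at least $1-\alpha$ uniformly over $D$, with $\Lambda,\theta,\sigma$ held at their true values. Then, for every $\ell<z_{1-\alpha/2}$,*
$$
\limsup\Pr\big(|C_j|\le2\ell\,\mathcal V_j^{1/2}\big)<1 .
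$$

*(ii) Suppose that $\beta_j=0$, and fix $t>0$. There are alternatives with the same $\Lambda,\theta,\sigma$ and with $j$-th coefficient $\{t+o(1)\}\mathcal V_j^{1/2}$ against which every test of asymptotic level $\alpha$ has limiting power at most $\Phi(t-z_{1-\alpha})$. Under (A3) and (5), the test that rejects when $\widehat\beta_j>z_{1-\alpha}\widehat{\mathcal V}_j^{1/2}+\Psi_j$ attains this power.*

### 3.2. Regular Spectra

Call the spectrum and the coordinate *regular* if, for every $t>0$, each interval of length $t$ contains at most $K(1+pt)$ eigenvalues and $\nu_j(t)\le K(t+L/p)$. Equally spaced eigenvalues with Hadamard eigenvectors are an example.

**Corollary 3.4.** *Assume (A1), (A2), regularity and $N\ge pL^{11}$. Take $\eta=2K(L^9p/N+L^{9/2}/\sqrt N)$.*

*(i) The interval (4) has length*
$$
O_P\left\{\Big(\frac s{nN}\Big)^{1/4}+sL^8\sqrt{\frac{p/N+1/p}n}\right\}.
$$

*(ii) Let $s$, $\sigma$ and the pairs $(\lambda_k,\theta_k)_{k\in\mathcal S}$ be fixed, with distinct $\lambda_k$. Put $h_0=\sqrt{n/N}$. Suppose that $\mu_j(\lambda_k+h_0I)/h_0\to\rho_k|I|$ for every bounded interval $I$ and $k\in\mathcal S$, where $\sum_k\rho_k>0$. If $N\le np^2/L^{32}$, then Theorem 3.3 applies and*
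$$
\mathcal V_j\sim\frac{\pi\sigma}{\sqrt{nN}}\sum_{k\in\mathcal S}\rho_k\lambda_k^{1/2}|\theta_k| .
$$
*If also $nN\ge p^2L^{32}$, then (5) holds, so (4) has asymptotically optimal length.*

For example, take equally spaced eigenvalues, $n=p^{1/2}$ and $N=p^{7/4}$ in part (ii). The auxiliary sample cannot distinguish neighbouring eigenvectors, and a root-$n$ interval has length $p^{-1/4}$. The interval (4) has length of order $p^{-9/16}$. It therefore detects a coefficient of size $p^{-1/2}$ with probability tending to one.

### 3.3. On the Assumptions

Coverage allows repeated eigenvalues, arbitrarily small nonzero $\theta_k$, and eigenvectors concentrated on variable $j$. Delocalization affects only the length of the interval. The bound $s$ is used only in $\Psi_j$.

Condition (5) permits growing $s$. It holds, for instance, if $\mathcal V_j\gtrsim s\nu_j(h)/n$ and $sL^7\nu_j(\eta)\le\nu_j(h)$. The second term of $r_j$ pays for undetectable components. A term of this form also occurs in a known basis (Cai and Guo, 2017).

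## 4. Discussion

An estimated column structure can support valid and efficient inference well before its eigenvectors can be recovered. In the setting of Corollary 3.4(ii), the effective sample size is $\sqrt{nN}$.

Our model has a Gaussian random design, a known row structure, exact sparsity and a common covariance in the two samples. The results therefore do not contain the fixed-design theory of GMDI. When (5) fails, we prove coverage and a length bound, but not optimality. The logarithmic exponents have not been optimized, and finite-sample calibration remains to be studied.

## Supplement: Proofs

The construction commutes with rotations, so we take $\Sigma=\Lambda$ and $\beta=\theta$, and replace $e_j$ by $a$. We drop the index $j$ from $\nu_j$. Put
$$
\delta=L^{-4},\qquad d_i(x)=|\lambda_i-x-\mathrm i\eta|,\qquad B_0=\nu(\eta)/n,\qquad B_1=s\nu(h)/n .
$$
Unmarked integrals are over $\mathcal I$. Assumption (A3) implies
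$$
N^{-1/2}\lesssim\delta\eta,\qquad p\lesssim\delta^2N\eta,\qquad
\sup_x\sum_i\frac1{d_i(x)}\lesssim\delta^2LN\eta,\qquad \int\frac{dx}{d_i}\lesssim L. \tag{6}
$$
These bounds also hold with $N_0$ in place of $N$. Sections S.1 and S.2 therefore apply to $S_0$ too.

We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013) in the following form. If $g$ has independent standard normal or Rademacher entries, then
$$
|g^\top Mg-\operatorname{tr}M|\lesssim\sqrt L\|M\|_F+L\|M\|
$$
with high probability. Here and below, this means probability $1-O(N^{-C})$ for a fixed $C$ as large as needed. Polynomial union bounds are thus allowed.

### S.1. Proof of Proposition 3.1

**Lemma S.1.** *With high probability, the spectrum of $S$ lies in $[1/(2K),2K]$, $\max_{i,k}|E_{ik}|\lesssim\sqrt{L/N}$, and, uniformly on $\Gamma$,*
$$
|\kappa-1|\lesssim\delta^2L\eta,\qquad |\kappa'|+\|G\|_F^2/N\lesssim\delta^2L, \tag{7}
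$$
$$
\kappa G_{ik}=\frac{\mathbb 1(i=k)}{\lambda_i-\omega}-\frac{E_{ik}+O(\delta L/\sqrt N)}{(\lambda_i-\omega)(\lambda_k-\omega)}. \tag{8}
$$

*Proof.* The first two statements are standard Gaussian bounds, since $p/N\to0$.

Let $J$ contain one or two indices, and let $G^{(J)}$ be the resolvent with those variables removed. Put $M=Z_{J^c}G^{(J)}Z_{J^c}^\top/N$. The Schur complement formula gives
$$
(G_{JJ})^{-1}=S_{JJ}-z-Z_J^\top MZ_J/N .
$$
By interlacing,
$$
\operatorname{tr}M=N(1-\kappa)+O(1/\eta),\qquad \|M\|_F\lesssim\|G\|_F+1/\eta,\qquad \|M\|\lesssim1/\eta .
$$
The matrix $M$ is independent of $Z_J$. Apply Hanson–Wright on a polynomially fine net of $\Gamma$, and extend to $\Gamma$ by Lipschitz continuity. For all $J$ and $z$, this yields
$$
(G_{JJ})^{-1}=\kappa\Lambda_J-z+E_{JJ}+O\Big(\frac{\sqrt L\|G\|_F}N+\frac L{N\eta}\Big). \tag{9}
$$

On the vertical sides, $\|G\|\lesssim1$, so (7) follows from (6).

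On the horizontal sides, put $t=|\operatorname{Im}\kappa|\asymp\eta\|G\|_F^2/N$. The imaginary parts of $\kappa$ and $z$ have opposite signs, so $|\kappa\lambda_i-z|\ge\lambda_it+\eta$. For $J=\{i\}$, the last two terms of (9) are $O\{\delta\sqrt L(t+\eta)\}$. Hence $|G_{ii}|\le2/|\kappa\lambda_i-z|$.

If $|\kappa|\le1/(8K^2)$, this bound is $O(1)$. Otherwise it is $O\{1/d_i(\operatorname{Re}\omega)\}$. In either case, (6) gives $|\operatorname{tr}G|\lesssim\delta^2LN\eta$. The identity $N(1-\kappa)=p+z\operatorname{tr}G$ now proves the first part of (7). The second part follows from $|\kappa'|\lesssim\|G\|_F^2/N\asymp t/\eta$.

In particular, $|\omega-z|=o(\eta)$. By (7) and (9),
$$
\kappa G_{JJ}=(P+Y)^{-1},\qquad P=\Lambda_J-\omega,\qquad Y=E_{JJ}+O(\delta L/\sqrt N).
$$
We have
$$
(P+Y)^{-1}=P^{-1}-P^{-1}\{Y-Y(P+Y)^{-1}Y\}P^{-1},
$$
and $\|Y(P+Y)^{-1}Y\|\lesssim L/(N\eta)\lesssim\delta L/\sqrt N$. This proves (8). ∎

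Since $|\omega-z|=o(\eta)$, the curve $\omega(\Gamma)$ winds once around each $\lambda_i$. Also, $|\omega'|\lesssim1$. Substituting (8) in (3) and using Cauchy's formula gives the stated expansion.

By (7) and the maximum principle, $\kappa$ has no zero outside $\Gamma$. Thus $\kappa\omega'=1-z\kappa'/\kappa$ is analytic there and tends to one at infinity. Expanding the contour gives $\widehat1=I$. ∎

### S.2. Sign Symmetry and Elementary Bounds

Let $\mathcal E$ be the event on which the conclusions of Lemma S.1 hold. Both $\mathcal E$ and the law of $S$ are invariant under $S\mapsto RSR$, for every diagonal sign matrix $R$.

**Lemma S.2.** *Suppose that $Y(RSR)=RY(S)R$ for all such $R$, and that $|Y_{ik}|\le b_{ik}$ on $\mathcal E$, with $b_{ik}$ deterministic. For fixed real vectors $u,u'$, with high probability,*
$$
|u^\top Yu'|\lesssim\sum_i|u_iu_i'|b_{ii}+L\Big(\sum_{i,k}u_i^2u_k'^2b_{ik}^2\Big)^{1/2}.
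$$
*Moreover, $\mathbb E(\|Yu\|^2;\mathcal E)\le\sum_{i,k}u_k^2b_{ik}^2$.*

*Proof.* Replace $S$ by $RSR$, with independent uniform signs, and condition on $S$. Hanson–Wright gives the first claim. Orthogonality of the signs gives the second. ∎

By (6)–(8), the entries of $G-(\Lambda-z)^{-1}$ at $z=x_m+\mathrm i\eta$ are $O\{\delta\sqrt L\eta/(d_id_k)\}$. Since $\|Gu\|^2=\operatorname{Im}(u^\top Gu)/\eta$, Lemma S.2 gives
$$
\|G(x_m+\mathrm i\eta)u\|^2=\{1+O(L^{-2})\}\sum_i\frac{u_i^2}{d_i(x_m)^2}. \tag{10}
$$

Let $\mu$ be a measure on $[1/(2K),2K]$, and let $t\ge\eta$. The largest mass that $\mu$ gives to an interval of length $t$ is comparable to
$$
\max_{|I|=t}\sum_{x_m\in I}\int\frac{\eta^2\,d\mu(x)}{(x-x_m)^2+\eta^2}.
$$
Thus (10) with $u=a$ gives $\widehat\nu(t)\asymp\nu(t)$ for $t\ge\eta$. In particular, $\widehat r_j\asymp r_j$.

Next suppose that $|f(\zeta)|\lesssim g(x)$ whenever $x\in\mathcal I$ and $|\zeta-x|\le2\eta$. Assume that $f$ and $g$ are deterministic, and that $g$ changes by a bounded factor over distance $\eta$. Put $J_{ik}(g)=\int g/(d_id_k)$. Cauchy's formula and Proposition 3.1 give
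$$
|f[\lambda_i,\lambda_k]|\lesssim J_{ik}(g),\qquad
|\{\widehat f-f(\Lambda)\}_{ik}|\lesssim\sqrt{L/N}\,J_{ik}(g). \tag{11}
$$
By Lemma S.2 and the inequalities of Cauchy–Schwarz and Minkowski,
$$
|u^\top\{\widehat f-f(\Lambda)\}u'|\lesssim\frac{L^{3/2}}{\sqrt N}
\int g\,\Big(\sum_i\frac{u_i^2}{d_i^2}\Big)^{1/2}\Big(\sum_k\frac{u_k'^2}{d_k^2}\Big)^{1/2}. \tag{12}
$$

Define
$$
h_k=|\theta_k|\sqrt{n/N},\qquad W=\sum_{k\in\mathcal S}\frac{h_k^2}{d_k^2},\qquad
\overline W=\min(W,1),\qquad A=\sum_i\frac{a_i^2}{d_i^2}.
$$
Call $g$ *moderate* if $g(x)\lesssim(1+|x-x'|/\eta)^Cg(x')$ on $\mathcal I$ for a fixed $C$. The functions $d_i$, $W$ and $A$ are moderate. So are the sums, products, powers and minima formed from them below.

For $x\in\mathcal I$ and $|\zeta-x|\le2\eta$, we have $|\varphi_m(\zeta)|\lesssim e^{-|x-x_m|/\eta}$. Therefore
$$
\sum_mg(x_m)|\varphi_m(\zeta)|\lesssim g(x)\qquad\text{for moderate }g. \tag{13}
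$$

Now let $\mu$ be either $\mu_j$ or its Cauchy smoothing $\eta A(x)\,dx/\pi$. Both give mass at most $\nu(t)$ to intervals of length $t$. Hence $\int\min\{1,t^2/(x-\lambda)^2\}\,d\mu\lesssim\nu(t)$ for every $\lambda$. We also have
$$
\nu(t)\le(1+t/t')\nu(t'),\qquad \sum_kh_k\lesssim\sqrt{sn/N}\le sh .
$$
Consequently, for $0<\varepsilon\le1$,
$$
\int\min(W,\varepsilon^2)\,d\mu
\le\sum_{k\in\mathcal S}\int\min\Big\{\varepsilon^2,\frac{h_k^2}{(x-\lambda_k)^2}\Big\}d\mu
\lesssim\varepsilon nB_1. \tag{14}
$$
The same facts give
$$
\eta^2A\lesssim nB_0,\qquad (\eta/h)B_1\lesssim sB_0,\qquad \mathcal V_j\lesssim B_1. \tag{15}
$$

### S.3. The Initial Estimates

Put $q=\theta-\widetilde\beta$ and $\tau^2=\sigma^2+q^\top\Lambda q$, and define
$$
V(x)=\frac{nx^2}{N\tau^2}\sum_{k\in\mathcal S}\frac{\lambda_k\theta_k^2}{d_k(x)^2}.
$$

**Lemma S.3.** *With high probability, $\|q\|^2\lesssim\eta/h$, $\widehat\tau^2/\tau^2=1+O(L^{-2})$, $V\asymp W$, and, for all $m$,*
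$$
|\widehat V_m-V(x_m)|\lesssim W(x_m)/L+\min\{W(x_m),L^{-2}\}. \tag{16}
$$

*Proof.* Let $\gamma=\Lambda\theta$, and let $G_0$ be the resolvent of $S_0$. By Bernstein's inequality, every coordinate of $\widehat\gamma-\gamma$ in the eigenbasis of $S_0$ is $O(L/\sqrt n)$. If $c_l$ denotes the corresponding coordinate of $\gamma$, thresholding gives
$$
\|\widetilde\gamma-\gamma\|^2\lesssim\sum_l\min(c_l^2,L^3/n)\lesssim1 .
$$
By (7), the cell $I_m$ contains $O(\delta^2N\eta^2)$ eigenvalues of $S_0$. By (10), their squared coordinates $c_l^2$ sum to $O\{\eta^2NW(x_m)/n\}$. Hence
$$
\|\widetilde\gamma-\gamma\|^2\lesssim\frac{\eta^2N}n\sum_m\overline W(x_m)
\lesssim\frac{\eta N}n\int\overline W
\lesssim\frac{\eta N}n\sum_kh_k\lesssim\eta\sqrt{sN/n}.
$$
Together, the two bounds give $\|\widetilde\gamma-\gamma\|^2\lesssim\eta/h$. Also, $\|S_0^{-1}-\Lambda^{-1}\|^2\lesssim(p+L)/N_0\lesssim\eta$. This proves the bound on $q$. It follows that $\tau\asymp1$ and $V\asymp W$. The claim about $\widehat\tau$ is a chi-squared bound, since $L/\sqrt n\le L^{-2}$.

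At the points $x_m+\mathrm i\eta$,
$$
\|G_0(\widehat\gamma-\gamma)\|^2\lesssim L^2\|G_0\|_F^2/n\lesssim L^{-6}N/n .
$$
Apply (10) to $\gamma$, and use $|\sqrt x\,\lambda_k-x\sqrt{\lambda_k}|\lesssim d_k(x)$ and $\sqrt{n/N}\lesssim L^{-2}$. Before truncation, this gives
$$
|\widehat V_m^{1/2}-V(x_m)^{1/2}|\lesssim L^{-2}\{1+V(x_m)^{1/2}\}.
$$
A retained score therefore has relative error $O(1/L)$. A discarded score has $V(x_m)\lesssim L^{-2}$. This proves (16). ∎

### S.4. Proof of Theorem 3.2

Condition on the data used in (B1) and (B2), on the event of Lemma S.3. Put $F=\sum_mw_m\varphi_m$ and $\chi=1-F$. By (13) and (16), for $|\zeta-x|\le2\eta$,
$$
|F(\zeta)|\lesssim\overline W(x),\qquad |\chi(\zeta)|\lesssim\{1+W(x)\}^{-1}. \tag{17}
$$
Let $T_m^*=a^\top\varphi_m(\Lambda)\theta$, so that $\sum_mT_m^*=\beta_j$. Since $\widehat1=I$,
$$
\begin{aligned}
\widehat\beta_j-\beta_j={}&a^\top\widehat F(\check\beta-\theta)-a^\top\{\widehat\chi-\chi(\Lambda)\}\theta\\
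&+\sum_m(1-w_m)\{T_m\mathbb 1(|T_m|>t_m)-T_m^*\}.
\end{aligned} \tag{18}
$$
We treat the three terms in order.

**Step 1: the regression noise.** Write
$$
\check\beta-\theta=(\widehat\Omega\Lambda-I)q+\widehat\Omega\xi,
\qquad \xi=X^\top(y-X\widetilde\beta)/n-\Lambda q .
$$
The vector $\xi$ is centred, with covariance $(\tau^2\Lambda+\Lambda qq^\top\Lambda)/n$. It is independent of $S$ and $\widehat\Omega$.

With high probability, $\|\widehat\Omega-\Lambda^{-1}\|\lesssim1/L$. Every fixed two-dimensional compression of $(Z_1^\top Z_1)^{-1}$ is inverse Wishart with $N_0-p+2$ degrees of freedom. This fact and Bernstein's inequality give, for fixed $u$ and with high probability,
$$
|u^\top(\widehat\Omega\Lambda-I)q|\lesssim\frac{L\|u\|}{\sqrt N},
\qquad |u^\top(\check\beta-\theta)|\lesssim\sqrt{L/n}\,\|u\|. \tag{19}
$$
By independence, $u$ may depend on $S$.

For any $g\ge0$, Cauchy–Schwarz and (6) give
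$$
\sum_i\Big(\int\frac g{d_i}\Big)^2\lesssim\delta^2L^2N\eta\int g^2 .
$$
Take $g=\overline W/d_k$. Then (11), Lemma S.2 and (14) imply
$$
\mathbb E\big[\|\{\widehat F-F(\Lambda)\}a\|^2;\mathcal E\big]
\lesssim\delta^2L^3\eta\int\overline WA\lesssim L^{-5}nB_1 .
$$
Also, $\|F(\Lambda)a\|^2\lesssim nB_1$. The first term of (18) therefore equals
$$
Y_1+O_P(\sqrt{B_1}/L),\qquad Y_1=a^\top F(\Lambda)\Lambda^{-1}\xi .
$$

**Step 2: the auxiliary noise.** Put $J_{ik}=J_{ik}\{(1+W)^{-1}\}$. For $k\in\mathcal S$, we have $(1+W)d_k\gtrsim d_k+h_k$. The identity $1/(bc)=(1/b+1/c)/(b+c)$ gives the first bound below, and Minkowski's inequality gives the second:
$$
J_{ik}\lesssim\frac L{|\lambda_i-\lambda_k|+h_k},
\qquad
\Big(\sum_k\frac{\theta_k^2J_{ik}^2}N\Big)^{1/2}
\le\frac1{\sqrt n}\int\frac{\sqrt W}{(1+W)d_i}\lesssim\frac L{\sqrt n}. \tag{20}
$$
By (14) and $a_k^2\le\nu(\eta)$,
$$
\frac1N\sum_{i,k}a_i^2\theta_k^2J_{ik}^2\lesssim L^2B_1,
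\qquad
\frac1{\sqrt N}\sum_k|a_k\theta_k|J_{kk}\lesssim sL\sqrt{B_0}.
$$
Apply Lemma S.2 to the remainder matrix in Proposition 3.1. We obtain
$$
a^\top\{\widehat\chi-\chi(\Lambda)\}\theta
=\sum_{i,k}a_i\theta_k\chi[\lambda_i,\lambda_k]E_{ik}+O_P(\sqrt{B_1}/L+s\sqrt{B_0}).
$$

Call $i$ *far* if $|\lambda_i-\lambda_k|>L\eta$ for all $k\in\mathcal S$, and *near* otherwise. Then
$$
\sum_{i\text{ near}}a_i^2\lesssim sL\nu(\eta). \tag{21}
$$
The entries $E_{ik}$ with $i\le k$ are centred and uncorrelated, with variances $O(1/N)$. By (11), (20) and (21), the near indices contribute variance $O(sL^3B_0)$.

For far indices, split the divided difference into its two terms. By (17), $\chi(\lambda_k)\lesssim\eta/h_k$. The terms containing $\chi(\lambda_k)$ thus have total variance at most a constant times
$$
\frac1n\sum_{k\in\mathcal S}\sum_{i\text{ far}}\frac{a_i^2\eta^2}{(\lambda_i-\lambda_k)^2}\lesssim sB_0 .
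$$
The second term of (18), including its sign, is therefore $Y_2+O_P(r_j)$, where
$$
Y_2=-\sum_{i\text{ far}}\sum_{k\in\mathcal S}\frac{a_i\theta_k\chi(\lambda_i)}{\lambda_i-\lambda_k}E_{ik},
\qquad
\operatorname{Var}Y_2=\sum_{i\text{ far}}a_i^2\chi(\lambda_i)^2v_i .
$$

**Step 3: thresholding.** On $\Gamma$ we have $\eta^2\|Ga\|^2\lesssim\widehat\nu(\eta)$. Hence (3) gives $\|\widehat\varphi_ma\|^2\lesssim\nu(\eta)$. By (19), (12) and (15), simultaneously for all $m$,
$$
|T_m-T_m^*|\lesssim\sqrt{LB_0}+L^{3/2}\sqrt{B_0W(x_m)}.
$$
Since $1+\widehat V_m\asymp1+W(x_m)$, this error is at most $t_m/2$ for large $N$.

Suppose that $x_m$ is farther than $2L\eta$ from every $\lambda_k$ with $k\in\mathcal S$. Then $|T_m^*|\lesssim N^{-2}$, and the indicator vanishes. Such terms total $O(N^{-2}/\eta)$, which is $O(\sqrt{B_0})$ because $\nu(\eta)\gtrsim\eta$.

There are $O(sL)$ other terms. Each is at most $\tfrac32(1-w_m)t_m\lesssim L^2\sqrt{B_0}$ in absolute value. The third term of (18) is thus $O_P(sL^3\sqrt{B_0})$.

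**Step 4: the variances.** Put $F^*=V/(1+V)$. For far $i$, the bound $d_k(\lambda_i)\ge L\eta$ for $k\in\mathcal S$ gives
$$
|V(x_m)-V(\lambda_i)|\lesssim L^{-1}(1+|x_m-\lambda_i|/\eta)^3V(\lambda_i).
$$
Combine this with (16), and average with the weights $\varphi_m(\lambda_i)$ using (13). At every far $\lambda_i$,
$$
(1+V)|F-F^*|\lesssim\overline W/L+\min(W,L^{-2}). \tag{22}
$$
By (14), the right side has $\mu_j$-integral $O(nB_1/L)$.

At far indices, $v_i=\{1+O(L^{-2})\}\tau^2V(\lambda_i)/(n\lambda_i)$. We also have the identity
$$
F^2+(1-F)^2V=F^*+(1+V)(F-F^*)^2 .
$$
The rank-one part of $\operatorname{Cov}\xi$ contributes $O(\|q\|^2B_1)$ to $\operatorname{Var}Y_1$. This is $O(sB_0)$ by Lemma S.3 and (15). Replacing $\sigma$ by $\tau$ in (2) has the same cost. Using (21) for the near indices, we conclude that the four quantities
$$
\mathcal R=\operatorname{Var}(Y_1+Y_2),\qquad
\frac{\tau^2}n\sum_i\frac{a_i^2F^*(\lambda_i)}{\lambda_i},\qquad
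\frac{\tau^2}n\sum_i\frac{a_i^2F(\lambda_i)}{\lambda_i},\qquad
\mathcal V_j
$$
differ by $O(B_1/L+sLB_0)=O(r_j^2)$.

For the variance estimate, let $f=\sum_mw_m\varphi_m/x_m$. Then $f(\lambda_i)=F(\lambda_i)/\lambda_i+O\{\eta\overline W(\lambda_i)\}$. By (12) and (14),
$$
|a^\top\{\widehat f-f(\Lambda)\}a|\lesssim L^{3/2}N^{-1/2}\int\overline WA\lesssim nB_1/L .
$$
Since $\eta\le1/L$, it follows that $\widehat{\mathcal V}_j=\mathcal V_j+O_P(r_j^2)$.

Finally, $Y_1$ and $Y_2$ are independent averages of identically distributed, centred Gaussian quadratic forms. The third absolute moment of such a form is at most an absolute constant times its variance to the power $3/2$. By the Berry–Esseen theorem, $\mathcal Z_j=(Y_1+Y_2)/\sqrt{\mathcal R}$ tends to $N(0,1)$, uniformly over the conditioning data. If $\mathcal R=0$, take any standard normal $\mathcal Z_j$.

The inequality $|\sqrt b-\sqrt c|\le\sqrt{|b-c|}$ now gives both expansions. Since $\Psi_j\asymp L^{1/4}r_j$ with probability tending to one, the remaining claims follow. ∎

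### S.5. Proof of Theorem 3.3

Put $\eta_0=L/\sqrt N$. Let $\mathcal F$ contain the indices whose eigenvalues are farther than $\eta_0$ from every $\lambda_k$ with $k\in\mathcal S$. Define
$$
c_i=(n\lambda_i/\sigma^2+1/v_i)^{-1},\qquad \mathcal V'=\sum_{i\in\mathcal F}a_i^2c_i .
$$
Then $\mathcal V'=\mathcal V_j-O\{s\nu(\eta_0)/n\}\sim\mathcal V_j$.

Set $\Delta_i=a_ic_i/\sqrt{\mathcal V'}$ on $\mathcal F$, and $\Delta_i=0$ elsewhere. For $i\in\mathcal F$ and $k\in\mathcal S$, put
$$
b_{ik}=\frac{\lambda_i\lambda_k}{N(\lambda_i-\lambda_k)^2},
\qquad M_{ik}=-M_{ki}=\frac{\Delta_i\theta_kb_{ik}}{v_i}.
$$
Set the other entries of $M$ to zero. Direct substitution gives $M\theta=\Delta$, $a^\top\Delta=\sqrt{\mathcal V'}$ and
$$
\frac{n\Delta^\top\Lambda\Delta}{\sigma^2}+\sum_{i\in\mathcal F,\,k\in\mathcal S}\frac{M_{ik}^2}{b_{ik}}=1. \tag{23}
$$
In particular, $\|\Delta\|\lesssim n^{-1/2}$ and $\|M\|_F\lesssim1/L$.

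Consider the path
$$
\Sigma_t=e^{tM}\Lambda e^{-tM},\qquad \beta_t=e^{tM}\theta,
$$
which changes only the eigenvectors. The vector $M^l\Delta$ is supported on $\mathcal S$ for odd $l$. Moreover, $\|a_{\mathcal S}\|^2\le s\nu(\eta_0)$. By Cauchy–Schwarz and (23),
$$
\|(Ma)_{\mathcal S}\|^2\le\max_{k\in\mathcal S}\sum_{i\in\mathcal F}a_i^2b_{ik}\lesssim\nu(\eta_0).
$$
Use the bound on $a_{\mathcal S}$ for odd powers in the exponential series, and the bound on $(Ma)_{\mathcal S}$ for even powers. For fixed $t$, this gives
$$
a^\top(\beta_t-\theta)=t\sqrt{\mathcal V'}+O_t\big(\sqrt{s\nu(\eta_0)/n}\big)=\{t+o(1)\}\mathcal V_j^{1/2}. \tag{24}
$$

Next, $\Sigma_t-\Lambda=\int_0^te^{uM}(M\Lambda-\Lambda M)e^{-uM}\,du$. Hence, in Frobenius norm,
$$
\Lambda^{-1/2}\Sigma_t\Lambda^{-1/2}=I+tC+o(N^{-1/2}),
\qquad C=\Lambda^{-1/2}(M\Lambda-\Lambda M)\Lambda^{-1/2},
$$
and $N\|C\|_F^2/2$ equals the second term of (23). Diagonalizing this perturbation and expanding gives the auxiliary log-likelihood ratio
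$$
\frac t2\sum_{l=1}^N(g_l^\top Cg_l-\operatorname{tr}C)-\frac{Nt^2}4\|C\|_F^2+o_P(1),
$$
where the $g_l$ are independent standard normal vectors.

The rows of $X$ contribute $o_P(1)$, since $n/N\to0$. As $\beta_t-\theta=t\Delta+o(n^{-1/2})$, the responses contribute
$$
t\Delta^\top X^\top\epsilon/\sigma^2-t^2n\Delta^\top\Lambda\Delta/(2\sigma^2)+o_P(1).
$$
By (23) and Berry–Esseen, the path is locally asymptotically normal with information one.

For (i), suppose that the probability tends to one along a subsequence. By contiguity, it does so under every fixed $t$. Let $T$ be the midpoint of $C_j$, centred at $a^\top\theta$ and divided by $\mathcal V_j^{1/2}$. Choose $\ell'\in(\ell,z_{1-\alpha/2})$. Coverage and (24) give
$$
\limsup\Pr\nolimits_t(|T-t|>\ell')\le\alpha\qquad\text{for every }t .
$$
The local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) states here that
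$$
\sup_{\mathcal T\text{ finite}}\liminf\max_{t\in\mathcal T}\Pr\nolimits_t(|T-t|>\ell')\ge2\{1-\Phi(\ell')\}.
$$
The right side exceeds $\alpha$, which is a contradiction.

The power bound in (ii) follows from local asymptotic normality and the Neyman–Pearson lemma. Under (A3) and (5), contiguity gives $\widehat{\mathcal V}_j/\mathcal V_j\to1$ and $\Psi_j/\mathcal V_j^{1/2}\to0$ in probability under every fixed $t$. Theorem 3.2, applied at that point of the path, then shows that $(\widehat\beta_j-a^\top\beta_t)/\mathcal V_j^{1/2}$ tends to $N(0,1)$. With (24), this gives the stated power. ∎

### S.6. Proof of Corollary 3.4

The chosen $\eta$ satisfies $K(1+p\eta)\le N\eta^2/L^9$, and $\eta\le1/L$ for large $N$. Thus (A3) holds. Regularity gives
$$
B_0\lesssim L^9(p/N+1/p)/n,\qquad B_1\lesssim\sqrt{s/(nN)}+sL^9(p/N+1/p)/n .
$$
Part (i) follows from Theorem 3.2 and (15).

For (ii), the condition $N\le np^2/L^{32}$ means that $1/p\le h_0/L^{16}$. Write $n\mathcal V_j$ as an integral against $\mu_j$. At $\lambda_k+h_0t$, the integrand converges locally uniformly in $t$ to
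$$
\frac{\sigma^2}{\lambda_k}\,\frac{c_k^2}{c_k^2+t^2},\qquad c_k=\lambda_k^{3/2}|\theta_k|/\sigma .
$$
By regularity, the region farther than $Th_0$ from every relevant eigenvalue contributes $O(h_0/T)$. Let $N\to\infty$ and then $T\to\infty$. This gives
$$
n\mathcal V_j/h_0\to\pi\sigma\sum_{k\in\mathcal S}\rho_k\lambda_k^{1/2}|\theta_k| .
$$
Since $\nu(L/\sqrt N)=o(h_0)$, Theorem 3.3 applies. If also $nN\ge p^2L^{32}$, then $p/N\le h_0/L^{16}$. Hence $L^{1/2}r_j^2=O(L^{-1/2}h_0/n)$, which proves (5). ∎
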